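# Robustly Safe and Incrementally Stable Control of Linear Systems: The Worst-Case Controller Order Is Linear in the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller for an iterative task should satisfy the constraints robustly, and it should turn similar disturbances into similar trajectories. This paper determines, up to a constant factor, how much controller memory these two requirements need in the worst case. We consider known linear systems with $n$ measured states, compact convex constraints, and additive polytopic disturbances. If the system is stabilizable and the constraints can be met with a margin, then a periodic controller with $n$ states is safe and exponentially incrementally input-to-state stable (δISS). Conversely, for every large $n$ there is such a system, with box constraints, for which no safe controller with at most $cn$ continuously updated states is δISS. Here $c>0$ is a very small absolute constant. The lower bound covers nonlinear and time-varying controllers, including every predictive control law that is a Borel function of the current state. Its proof uses Gromov's waist inequality. Finally, we show that the data stored by a robust learning model predictive controller define a dynamic policy whose sensitivity to a single disturbance is bounded independently of the amount of data and the task duration.

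## I. Introduction

Learning Model Predictive Control (LMPC) improves a controller by reusing earlier executions of a task [2]. It rests on the fact that a deterministic execution can be repeated. Rosolia, Zhang, and Borrelli [1] extended the method to linear systems with additive disturbances. They built robust safe sets from data and guaranteed constraint satisfaction and input-to-state stability with respect to a target set. These guarantees concern one execution at a time. They do not say whether two executions with almost the same disturbances stay close. That robust form of repeatability is incremental input-to-state stability, or δISS [3].

Constraint satisfaction alone requires no memory when the state is measured [4]. Vertex interpolation [5], disturbance feedback MPC [6], and both policies of [1] apply an input that depends only on the current state. Incremental stability of predictive controllers has been used to analyze suboptimal online optimization [7] and imitation learning [8]. Those works give sufficient conditions under which a slightly perturbed trajectory stays near an *undisturbed* one. To compare iterations of a task, both trajectories must be allowed to experience any admissible disturbance.

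Memory is known to help in other problems. Dynamic compensators built from stored trajectories or polytope vertices appear in [9], [10], and certain piecewise affine invariance policies have linear implementations with memory [11]. When the system matrices are uncertain, dynamic feedback can succeed where static feedback fails [12], [13]. In our setting the matrices are known and the entire state is measured.

We show that safety and repeatability together require memory, and we find the worst-case amount up to a constant factor.

*i)* If the system is stabilizable and the constraints can be met with a margin, then a periodic controller with $n$ states is safe and exponentially δISS (Theorem 1).

*ii)* Any finite data set certifying robust invariance defines a safe dynamic policy whose sensitivity to a single disturbance is bounded in terms of the constraint and disturbance sets alone. For LMPC data, this policy retains the certainty equivalent cost bound of [1] (Theorem 2).

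*iii)* For every large $n$, some system satisfying the assumptions of *i)* admits no safe δISS controller with at most $cn$ continuously updated states. If a safe controller of that order is continuous, its sensitivity to one disturbance grows exponentially in time (Theorem 3).

The main contribution is *iii)*. Unlike a counterexample to one MPC design, it cannot be avoided by changing the cost, the horizon, the terminal set, or the policy parametrization. It is an asymptotic result: the constant $c$ and the constraint margin of the example are very small.

Section II collects definitions and two probabilistic tools. Section III illustrates the obstruction with four states, and Section IV states the problem. Sections V–VII construct and analyze the controllers. Section VIII proves the lower bound and applies it to the setting of [1].

## II. Technical Background

We write $|\cdot|$ for the maximum norm and its induced matrix norm, $\mathbb B$ for its closed unit ball, and $\mathbf 1$ for a vector of ones. Sums of sets are Minkowski sums. Consider

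$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad w_t\in\mathcal W, \tag{1}$$

with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^d$. The pair $z_t=(x_t,u_t)$ must lie in a compact convex set $\mathcal Z$. Separate constraints correspond to $\mathcal Z=\mathcal X\times\mathcal U$.

**Definition 1 (Robust Control Invariant Set).** A set $\mathcal C$ is robust control invariant with margin $\varepsilon\ge0$ if every $x\in\mathcal C$ has an input $u$ with

$$(x,u)+\varepsilon\mathbb B\subseteq\mathcal Z,\qquad Ax+Bu+\mathcal W\subseteq\mathcal C.$$

**Definition 2 (Controller of Order $m$).** A controller of order $m$ has the form

$$u_t=\kappa_t(x_t,\xi_t),\qquad \xi_{t+1}=F_t(x_t,\xi_t),\qquad \xi_0=0\in\mathbb R^m, \tag{2}$$

where each $\kappa_t$ is Borel measurable and each $F_t$ is continuous. It is *memoryless* if $m=0$. It is *safe on* $\mathcal C$ if $z_t\in\mathcal Z$ for all $t$, all $x_0\in\mathcal C$, and all admissible disturbances.

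**Definition 3 (δISS).** A controller is δISS on $\mathcal C$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that any two closed-loop runs starting in $\mathcal C$ with admissible disturbances satisfy

$$|z_t-z_t'|\le\beta(|x_0-x_0'|,t)+\gamma\Big(\max_{k<t}|w_k-w_k'|\Big). \tag{3}$$

It is *exponentially* δISS if, for some $L>0$ and $\rho\in(0,1)$,

$$|z_t-z_t'|\le L\rho^t|x_0-x_0'|+L\sum_{k<t}\rho^{t-1-k}|w_k-w_k'|. \tag{4}$$

We use two known inequalities.

**Gaussian waist inequality** (Gromov [14]; see [15, Theorem 1.1]). Let $1\le k\le p$, and let $\Phi:\mathbb R^p\to\mathbb R^k$ be continuous. There is a fiber $\mathcal F=\Phi^{-1}(\{v\})$ such that

$$\mathbb P\big(\operatorname{dist}_2(\zeta_p,\mathcal F)\le r\big)\ge\mathbb P\big(\|\zeta_k\|_2\le r\big)\qquad\text{for all } r>0, \tag{5}$$

where $\zeta_p$ and $\zeta_k$ are standard Gaussian vectors in $\mathbb R^p$ and $\mathbb R^k$.

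**Hoeffding's inequality** [16]. If $Y_1,\dots,Y_R$ are independent and each takes values in an interval of length $L$, then their average exceeds its mean by more than $s>0$ with probability at most $e^{-2Rs^2/L^2}$.

## III. Repeating a Task Without Memory

We begin with a small example. Let $x=(y,e)\in\mathbb R^2\times\mathbb R^2$, with $y_{t+1}=u_t$ and $e_{t+1}=w_t^e$. The disturbance $w^e_t$ ranges over a triangle $\mathcal T$ that contains the origin and has vertices $e^0,e^1,e^2$. Define

$$\begin{aligned}
\phi_0(y)&=\big(y_1y_2,\ y_1(1-y_2)\big),\\
\phi_1(y)&=\tfrac13(1,1)+\tfrac23(y_1,y_1),\\
\phi_2(y)&=\tfrac13(1,0)+\tfrac23(y_2,1-y_2).
\end{aligned}$$

Let $\mathcal Z$ be the convex hull of the twelve points $(y,e^j,\phi_j(y))$ with $y\in\{0,1\}^2$. Then $\mathcal C=[0,1]^2\times\mathcal T$ is robust control invariant.

Suppose that a time-invariant memoryless policy is safe and δISS on $\mathcal C$. By (3) at $t=0$, it is continuous. For $j=1,2$, the constraints force $u=\phi_j(y)$ when $e=e^j$. When $e=e^0$, they force $u_1+u_2=y_1$, and they force $u=\phi_0(y)$ at the corners of the square. At the center, the policy must therefore choose $u_1\le\frac14$ or $u_2\le\frac14$.

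In the first case, let $e$ alternate between $e^0$ and $e^1$. Two steps map the diagonal $y=(p,p)$ into itself. The resulting map of $p$ fixes $1$, sends $0$ to $\frac13$, and sends $\frac12$ to a value at most $\frac12$. It thus has a second fixed point. In the second case, the same argument applies to $y=(p,1-p)$ with $e^2$ in place of $e^1$. Either way, one disturbance sequence sustains two different periodic trajectories, contradicting (3).

Memory removes the problem. Keep a probability distribution on the four corners with mean $y_t$, initialized as a product distribution. Read each $\phi_j$ as a Markov transition on the corners, with $\frac13$ and $\frac23$ as probabilities. Mix these transitions using the barycentric coordinates of $e_t$, and apply the mean of the new distribution as the input. This policy is safe by convexity. Any three transitions contract the total variation distance by a factor of at most $\frac23$, because $\phi_1$ and $\phi_2$ reset with probability $\frac13$ and $\phi_0^3$ is constant on the corners. Hence the policy is exponentially δISS.

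This example has no constraint margin, and it excludes only time-invariant policies without memory. Section VIII removes these restrictions.

## IV. Problem Formulation

We study system (1) under the following assumptions.

**Assumption 1.** The set $\mathcal W$ is a polytope containing the origin, with vertices $v^1,\dots,v^l$. We put $v^0=0$.

**Assumption 2.** There is a gain $K$ for which $A_K=A+BK$ is Schur stable. The set $\mathcal C$ of initial conditions is nonempty, compact, and robust control invariant with some margin $\varepsilon>0$.

**Remark 1.** The linear feedback $u=Kx$ is not required to be safe from any initial condition.

### A. Control Design Objectives

We seek a controller (2) with three properties:

1. It is safe on $\mathcal C$.
2. It is δISS on $\mathcal C$.
3. Its order is as small as possible.

Let $m^*(n)$ be the least order that achieves the first two properties for every $n$-state problem satisfying Assumptions 1–2. Theorems 1 and 3 show that

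$$cn<m^*(n)\le n\qquad\text{for all sufficiently large } n. \tag{6}$$

**Remark 2.** Some regularity of $F_t$ is needed for the order to be meaningful, since a Borel encoding can store any finite vector in one real number. We require only continuity, with no bound on its modulus.

## V. Design Preliminaries

Both controllers start from a safe memoryless policy. The next proposition obtains one by inflating the disturbance set, as in [17], and interpolating vertex inputs, as in [5].

**Proposition 1.** Let Assumptions 1–2 hold. There are a polytope $\mathcal P\supseteq\mathcal C$, a number $\delta>0$, and a Lipschitz map $\pi:\mathbb R^n\to\mathbb R^d$ such that, for all $x\in\mathcal P$,

$$(x,\pi(x))+\delta\mathbb B\subseteq\mathcal Z,\qquad Ax+B\pi(x)+\mathcal W+\delta\mathbb B\subseteq\mathcal P. \tag{7}$$

*Proof:* See the Appendix. ∎

Let $D$ be the diameter of $\mathcal P$, and set $r=D/(D+\delta)$. Then

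$$(r^{-1}-1)D=\delta. \tag{8}$$

## VI. Controllers With Memory

### A. Policy Synthesis From a Safe Feedback

The policy $\pi$ may amplify differences between runs. To erase them, we periodically start a simulated copy $\hat x$ of the plant from a fixed point $\bar p\in\mathcal P$ and steer the plant toward that copy. The transfer uses convex interpolation of safe policies, a standard device in constrained control [18].

Fix positive integers $T_1,T_2$. Let $T=T_1+T_2$ and $k=t\bmod T$. Define

$$\hat x_t=\begin{cases}\bar p,&k=0,\\ A\hat x_{t-1}+B\pi(\hat x_{t-1})+w_{t-1},&k\ne0.\end{cases}$$

With $p_t=\hat x_t+r^{-k}(x_t-\hat x_t)$, apply

$$u_t=\begin{cases}r^k\pi(p_t)+(1-r^k)\pi(\hat x_t),&0\le k<T_1,\\ \pi(\hat x_t)+K(x_t-\hat x_t),&T_1\le k<T.\end{cases} \tag{9}$$

This is a controller of order $n$. Indeed, with the continuous update

$$\xi_{t+1}=A(\hat x_t-x_t)+B\big(\pi(\hat x_t)-u_t\big),$$

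we have $\hat x_t=x_t+\xi_t$ whenever $k\neq0$.

### B. Policy Synthesis From Stored Data

Let the matrices $\mathbf X$ and $\mathbf U$ have columns $x^i$ and $u^i$, for $i=1,\dots,M$. Let $\mathcal{CS}$ be the convex hull of the $x^i$. We call the data *invariant* if

$$(x^i,u^i)\in\mathcal Z,\qquad Ax^i+Bu^i+\mathcal W\subseteq\mathcal{CS}\qquad\text{for all } i.$$

The data stored by robust LMPC have this property [1, Proposition 1]. For invariant data there are column-stochastic matrices $P_0,\dots,P_l$ with

$$\mathbf XP_j=A\mathbf X+B\mathbf U+v^j\mathbf 1^\top. \tag{10}$$

Triangulate $\mathcal W$ using $v^0,\dots,v^l$, with the origin as a vertex. The barycentric coordinates $\mu(w)$ satisfy $\sum_j\mu_j(w)v^j=w$ and $\mu_0(0)=1$. They also satisfy $\|\mu(w)-\mu(w')\|_1\le L_{\mathcal W}|w-w'|$, where $L_{\mathcal W}$ depends only on the triangulation.

Choose a probability vector $\lambda_0$ with $\mathbf X\lambda_0=x_0$, as a continuous piecewise affine function of $x_0\in\mathcal{CS}$. Apply

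$$u_t=\mathbf U\lambda_t,\qquad \lambda_{t+1}=P(w_t)\lambda_t,\qquad P(w)=\sum_{j=0}^l\mu_j(w)P_j. \tag{11}$$

The disturbance is recovered as $w_t=x_{t+1}-(A\mathbf X+B\mathbf U)\lambda_t$. Extending $\mu$ and $\lambda_0$ by projection onto their domains makes (11) a controller of order $M$.

**Remark 3.** The safe policy of [1] also has the form $u=\mathbf U\lambda$, but it recomputes $\lambda$ from the current state. Policy (11) propagates $\lambda$ and solves no optimization problem after initialization. Using vertex coordinates as a controller state follows the idea of [9], [10].

## VII. Properties

### A. Sufficiency of $n$ States

**Theorem 1.** Let Assumptions 1–2 hold. For suitable $T_1$ and $T_2$, the periodic controller (9), which has order $n$, is safe and exponentially δISS on $\mathcal P\supseteq\mathcal C$.

*Proof:* Consider one period starting at $x_0\in\mathcal P$, and let $\hat x_T$ denote the simulated state before its reset. By (7), $\hat x_k+\delta\mathbb B\subseteq\mathcal P$ for $1\le k\le T$.

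We first show that $p_k\in\mathcal P$ for $k\le T_1$. We have $p_0=x_0$. Suppose that $p_k\in\mathcal P$ with $k<T_1$, and put $\tilde p=Ap_k+B\pi(p_k)+w_k$. Since $x_k=r^kp_k+(1-r^k)\hat x_k$, the pair $z_k$ is a convex combination of two points of $\mathcal Z$. Moreover,

$$x_{k+1}=r^k\tilde p+(1-r^k)\hat x_{k+1},\qquad p_{k+1}=\tilde p+(r^{-1}-1)(\tilde p-\hat x_{k+1}).$$

Thus $p_{k+1}\in\mathcal P$ by (7) and (8). In particular, $|x_{T_1}-\hat x_{T_1}|\le r^{T_1}D$.

For $T_1\le k\le T$,

$$x_k-\hat x_k=A_K^{k-T_1}(x_{T_1}-\hat x_{T_1}). \tag{12}$$

Choose $T_1$ so that $r^{T_1}D\max\{1,|K|\}\sup_{j\ge0}|A_K^j|\le\delta$. Then (7) gives $z_k\in\mathcal Z$ for the rest of the period, and $x_T\in\mathcal P$. Safety follows by induction over periods.

Two runs with the same disturbances have the same simulated state. They satisfy $|x_{T_1}-x'_{T_1}|\le L_1|x_0-x_0'|$, with $L_1$ independent of $T_2$ and of the disturbances. Choose $T_2$ so that $L_1|A_K^{T_2}|\le\frac12$. By (12), one period then halves the distance between the runs.

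All maps within a period are Lipschitz in the initial state and the preceding disturbances. Hence, for some $L_2$, any two runs satisfy

$$|x_T-x_T'|\le\tfrac12|x_0-x_0'|+L_2\sum_{j<T}|w_j-w_j'|,$$

$$|z_k-z_k'|\le L_2\Big(|x_0-x_0'|+\sum_{j<k}|w_j-w_j'|\Big),\qquad 0\le k<T.$$

The memory is discarded at each reset, so these estimates hold in every period. Iterating them gives (4) with $\rho=2^{-1/T}$. ∎

### B. Sensitivity and Performance Bounds

The constant $L$ in Theorem 1 may be large. Policy (11) generally uses more memory, but it has an explicit bound. Let $D_{\mathcal Z}$ be the diameter of $\mathcal Z$.

**Theorem 2.** Let Assumption 1 hold, and let the data be invariant.

*a)* Policy (11) is safe on $\mathcal{CS}$. With $\rho=1$, any two runs satisfy

$$|z_t-z_t'|\le\frac{D_{\mathcal Z}}2\Big(\rho^t\|\lambda_0-\lambda_0'\|_1+L_{\mathcal W}\sum_{k<t}\rho^{t-1-k}|w_k-w_k'|\Big). \tag{13}$$

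*b)* Let $h$ be a convex stage cost, and let $\mathbf H$ be the row vector with entries $h(x^i,u^i)$. Suppose that a row vector $\mathbf J\ge0$ satisfies $\mathbf J\ge\mathbf H+\mathbf JP_0$. Then the cost of the undisturbed run over any duration is at most $\mathbf J\lambda_0$.

*c)* Under Assumption 2, the data and the matrices $P_j$ can be chosen so that $\mathcal C\subseteq\mathcal{CS}$ and (13) holds with $\rho<1$. Policy (11) is then exponentially δISS.

*Proof:* By (10) and induction, $\lambda_t$ is a probability vector with $x_t=\mathbf X\lambda_t$. Thus $z_t$ is a convex combination of the stored pairs. This proves safety and gives $|z_t-z_t'|\le\frac12D_{\mathcal Z}\|\lambda_t-\lambda_t'\|_1$. Next,

$$\lambda_{t+1}-\lambda'_{t+1}=P(w_t)(\lambda_t-\lambda_t')+\big(P(w_t)-P(w_t')\big)\lambda_t'.$$

The first term has $1$-norm at most $\|\lambda_t-\lambda_t'\|_1$, and the second has $1$-norm at most $L_{\mathcal W}|w_t-w_t'|$. This proves *a)*.

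Without disturbances, $\lambda_{t+1}=P_0\lambda_t$. Therefore $h(z_t)\le\mathbf H\lambda_t\le\mathbf J\lambda_t-\mathbf J\lambda_{t+1}$, and summation proves *b)*.

For *c)*, store the vertices $x^i$ of $\mathcal P$ with inputs $u^i=\pi(x^i)$. For $p=Ax^i+Bu^i+v^j$, relations (7) and (8) show that $\tilde p=p+(r^{-1}-1)(p-x^1)$ lies in $\mathcal P$. Since $p=r\tilde p+(1-r)x^1$, we can take

$$P_j=r\tilde P_j+(1-r)(1,0,\dots,0)^\top\mathbf 1^\top$$

with $\tilde P_j$ column-stochastic. The last term vanishes on differences of probability vectors. The argument for *a)* now gives $\rho=r$, and (4) follows because $\lambda_0$ is Lipschitz in $x_0$. ∎

**Remark 4.** In [1], the $Q$-function at $x$ is the minimum of $\mathbf J\lambda$ over probability vectors with $\mathbf X\lambda=x$. The stored costs satisfy $\mathbf J_i\ge h(x^i,u^i)+Q(Ax^i+Bu^i)$; see the proof of [1, Proposition 2]. Choosing minimizers for $\lambda_0$ and for the columns of $P_0$ therefore gives the cost bound $Q(x_0)$ in *b)*.

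## VIII. Necessity of Memory

We now construct a system on which every safe controller of small order amplifies differences between runs.

### A. System Construction

Fix the absolute constants

$$\nu=\tfrac1{40},\quad a_0=10^{-5},\quad \tau=10^{-8},\quad \eta=\frac{\tau^2}{5000},\quad N=\frac1\eta.$$

The system has $R$ cells. Its state is $x=(\bar x,s)$ with $\bar x=(y,q,e,f,g)$, and its input is $u=(u^y,u^q,u^f)$, where

$$y,e,u^y\in\mathbb R^{3R},\qquad q,f,u^q,u^f\in\mathbb R^{4R},\qquad g\in\mathbb R,\qquad s\in\mathbb R^{50R}.$$

A subscript $i$ denotes the block of three or four entries belonging to cell $i$. A subscript $j$ denotes a single entry. Set

$$V=\begin{bmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix},\qquad a(x)=\frac{f^\top q}R,\qquad \hat a=\frac{\mathbf 1^\top u^f}R.$$

Consider the following inequalities, for all indices and both choices of sign:

$$\begin{aligned}
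|u^f_j\mp q_j|&\le1\mp f_j+\eta,&\qquad |u^y_j\mp\hat a|&\le1\mp e_j+\eta,\\
\|u_i^q\|_1&\le\tfrac{1+g}2+\eta,&\qquad |Vu_i^q-y_i|&\le\tfrac{1-g}2+\eta.
\end{aligned} \tag{14}$$

The first row consists of relaxed McCormick inequalities [19]. They force an approximate multiplication when $f_j$ or $e_j$ equals $\pm1$.

Written out, (14) consists of $16R+12R+16R+6R=50R$ linear inequalities $G(\bar x,u)\le b+\eta\mathbf 1$. Each row of the linear map $G$ has $1$-norm at most $6$, and each entry of $b$ is $\frac12$ or $1$. The dynamics are

$$\begin{aligned}
y^+&=0.9\,u^y+w^y,&\qquad q^+&=0.9\,u^q+w^q,\\
(e,f,g)^+&=(w^e,w^f,w^g),&\qquad s^+&=G(\bar x,u)+w^s.
\end{aligned} \tag{15}$$

The disturbance, input, and state sets are the boxes

$$\begin{aligned}
\mathcal W&:\ |w^y|,|w^q|\le\nu,\quad |w^e|,|w^f|,|w^g|\le1,\quad |w^s|\le N,\\
\mathcal U&:\ |u|\le2,\\
\mathcal X&:\ |\bar x|\le2,\quad -(N+12)\mathbf 1\le s\le b+(N+\eta)\mathbf 1.
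\end{aligned} \tag{16}$$

The system has $64R+1$ states, and $A^2=0$. Since $w^s=N\mathbf 1$ is always possible, **every safe controller satisfies (14) at every step of every run.**

**Proposition 2.** System (15)–(16) satisfies Assumptions 1–2 with a polytope $\mathcal C$ containing the origin.

*Proof:* See the Appendix. ∎

### B. Forced Amplification

Call a state *ready* if $g=-1$ and $f\in\{\pm1\}^{4R}$. The mechanism behind the lower bound is as follows. At a ready state with $e=\sigma\in\{\pm1\}^{3R}$, the constraints force $u^y\approx a\sigma$. In the next step, setting $g=1$ forces $Vu_i^q\approx y_i$. The disturbance then sets $f$ to the vector with blocks

$$f_i^\sigma=\tfrac12\big(V^\top\sigma_i-\chi_i\mathbf 1\big), \tag{17}$$

where $\chi_i$ is the product of the three entries of $\sigma_i$.

Formula (17) is the Fourier expansion of the majority of three signs [20]. Its entries are $\pm1$. Indeed, the entries of each column of $V$ have product $1$, and three signs with product $\chi$ have sum $3\chi$ or $-\chi$.

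A controller that knows $\chi_i$ can use the second term in (17) to cancel one third of the first. This gives the two-step gain $0.81$ on $a$. Without that knowledge, the second term averages out over the cells, and the gain is $1.215$. The next proposition shows that the disturbance can withhold this knowledge from any controller of small order.

**Proposition 3.** There are absolute constants $c_0>0$ and $R_0$ with the following property. Let $R\ge R_0$, and let a controller of order $m\le c_0R$ be safe from the origin. Consider two runs from the origin whose states at time $t\ge1$ are ready and satisfy $|a(x_t)|\le2a_0$.

Then $w^e_{t-1}$ can be replaced by a common admissible value, and common disturbances $w_t,w_{t+1}\in\mathcal W$ with $w^q_{t+1}=0$ can be chosen, so that in both runs $x_{t+2}$ is ready and

$$|a(x_{t+2})-1.215\,a(x_t)|\le a_0/200. \tag{18}$$

*Proof:* See the Appendix. ∎

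Replacing $w^e_{t-1}$ changes neither $a(x_t)$ nor the readiness of $x_t$.

### C. Lower Bound on the Order

**Theorem 3.** There are absolute constants $c>0$ and $n_0$ such that the following holds for every $n\ge n_0$. There is an $n$-state system satisfying Assumptions 1–2, with $0\in\mathcal C$, $A^2=0$, and boxes $\mathcal X,\mathcal U,\mathcal W$ containing the origin in their interiors, on which every controller of order $m\le cn$ that is safe from $x_0=0$ has at least one of these properties:

*a)* For some time $t$ and some fixed admissible values of the other disturbances, $x_t$ is a discontinuous function of $w_1\in\mathcal W$.

*b)* For every $k\ge0$, there are two admissible disturbance sequences that differ only at time $1$ and whose runs from the origin satisfy

$$|w_1-w_1'|\le2^{-k}\frac{a_0}2,\qquad |x_{8k+2}-x'_{8k+2}|\ge\frac{a_0}2. \tag{19}$$

In particular, no such controller is δISS.

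*Proof:* Take (15)–(16) with $R=\lfloor(n-1)/64\rfloor\ge R_0$. To reach dimension $n$, append scalar states $x^+=w$ with $|w|\le1$ and constraint $|x|\le2$. Their disturbances are kept at zero below. Since $n\le128R$, we may take $c=c_0/128$.

Assume that *a)* fails. Let $w_0^g=-1$, with all other blocks of $w_0$ zero. By (14), $\|u_i^q\|_1\le\eta$ at time $1$. For a parameter $\theta\in[-\nu,\nu]$, take

$$w_1^q=\theta\mathbf 1,\qquad w_1^f=\mathbf 1,\qquad w_1^g=-1,$$

with all other blocks zero. Then $x_2$ is ready, and $a(x_2)=a_*+4\theta$ for a constant $a_*$ with $|a_*|\le\eta$.

We claim that for every $k$ there are an interval $\Theta_k\subseteq[-\nu,\nu]$ of length at most $2^{-k}a_0/2$ and admissible disturbances up to time $8k+1$ such that:

- only $w_1^q=\theta\mathbf 1$ depends on $\theta$;
- $x_{8k+2}$ is ready;
- $a(x_{8k+2})$ equals $-a_0$ at the left endpoint of $\Theta_k$ and $a_0$ at the right endpoint.

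The preceding choice proves the claim for $k=0$. Suppose that it holds for $k$. Apply Proposition 3 four times to the two endpoint runs. After $i\le4$ applications, the values of $a$ differ from $\mp1.215^ia_0$ by at most

$$\frac{a_0}{200}\big(1+1.215+1.215^2+1.215^3\big)<0.03\,a_0.$$

Since $1.215^3<1.8$, all four applications are allowed. Since $1.215^4>2.17$, the final values lie below $-2a_0$ and above $2a_0$.

Use the resulting disturbances for every $\theta\in\Theta_k$. Because *a)* fails, $a(x_{8k+10})$ is continuous in $\theta$. It therefore takes the values $-2a_0$, $0$, and $2a_0$ at points $\theta_-<\theta_0<\theta_+$ of $\Theta_k$. Let $\Theta_{k+1}$ be the shorter of $[\theta_-,\theta_0]$ and $[\theta_0,\theta_+]$.

The block $w^q_{8k+9}$ is still zero. Setting it to $\pm\frac{a_0}4w^f_{8k+9}$ is admissible and shifts $a(x_{8k+10})$ by $\pm a_0$. One choice of sign makes the endpoint values $-a_0$ and $a_0$. This proves the claim.

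The two endpoint runs have the same $f$ at time $8k+2$. Thus $2a_0=|a(x)-a(x')|\le4|q-q'|$ at that time, which gives (19).

Finally, (3) would give $|x_t-x_t'|\le\gamma(|w_1-w_1'|)$ for all $t$ whenever two runs from the origin differ only in $w_1$. This is incompatible with both *a)* and *b)*. ∎

**Remark 5.** If the maps $\kappa_t$ are continuous, then *a)* is impossible, so the sensitivity grows exponentially as in (19). On the same system, Theorems 1 and 2 give safe controllers under which the effect of $w_1$ decays exponentially.

### D. Tasks With a Terminal Linear Feedback

The setting of [1] includes a target polytope $\mathcal O$ that is robustly invariant under an admissible linear feedback. This does not prevent amplification during the task.

**Corollary 1.** Fix $R\ge R_0$. For every duration $T$, there is a system with $64R+2$ states, box constraint and disturbance sets independent of $T$, and an initial state $x_0$ such that:

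1. A box $\mathcal O\subseteq\mathcal X$ is robustly invariant under $u=0$, and $x_0$ can be steered safely to $\mathcal O$ in finite time for all disturbances.
2. Every controller of order at most $c_0R$ that is safe from $x_0$ satisfies alternative *a)* of Theorem 3, or satisfies *b)* for all $k$ with $8k+2\le T$, for runs starting at $x_0$.
3. A safe policy (11) satisfies (13) with $\rho=1$ and constants independent of $T$.

*Proof:* Add an undisturbed state $\psi^+=\alpha\psi$ with constraint $|\psi|\le2$, where $\alpha\in(0,1)$ satisfies $6(1-\alpha^T)\le\eta$. Replace the update and upper bound of $s$ by

$$s^+=G(\bar x,u)+6\psi\mathbf 1+w^s,\qquad s\le b+(N+6)\mathbf 1.$$

Start at $\psi=1$, with all other coordinates zero.

The box $\mathcal O=\{|\bar x|\le1,\ |\psi|\le\frac1{12},\ |s|\le N+\frac{13}2\}$ is admissible and invariant under $u=0$. The inputs in the proof of Proposition 2 keep the state in the polytope

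$$\{|\bar x|\le1,\ \ \|q_i\|_1\le1\ \forall i,\ \ 0\le\psi\le1,\ \ -(N+6)\mathbf 1\le s\le b+(N+6)\mathbf 1\}.$$

Under these inputs, the state is in $\mathcal O$ one step after $\psi\le\frac1{12}$. This proves the first statement. The vertices of this polytope provide invariant data, so Theorem 2 gives the third.

For $t\le T$, safety forces $G(\bar x_t,u_t)\le b+6(1-\alpha^t)\mathbf 1$, which implies (14). The sequence $\psi_t$ is the same in all runs. The proofs of Proposition 3 and Theorem 3 therefore apply up to time $T$, with the reference distribution of $s_{t+1}$ in the Appendix translated by $6\alpha^t\mathbf 1$. ∎

The LMPC policy and the safe policy of [1] are memoryless within an iteration. With measurable tie-breaking, the second statement applies to both once their domains contain $x_0$, however much data has been collected.

## IX. Conclusions

For stabilizable linear systems whose constraints can be met with a margin, safety and incremental stability can always be achieved together. In the worst case this requires a number of continuously updated controller states proportional to the plant dimension, although safety alone requires none. For LMPC, propagating the stored multipliers bounds the sensitivity to each disturbance and preserves the certainty equivalent cost bound.

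We have not determined the best constant in (6), or whether the lower bound persists when the constraint margin is large. The bound also concerns worst-case disturbances. It does not assert instability under a fixed disturbance distribution.

## X. Appendix

### A. Proof of Proposition 1

By linearity and convexity, $\operatorname{conv}\mathcal C$ is also robust control invariant with margin $\varepsilon$. The set

$$\mathcal S=\Big\{\sum_{k\ge0}A_K^kp_k:\ p_k\in2\delta\mathbb B\Big\}$$

is compact and convex, contains $2\delta\mathbb B$, and satisfies $A_K\mathcal S+2\delta\mathbb B=\mathcal S$. Choose $0<\delta\le\varepsilon/2$ so small that $|(p,Kp)|\le\varepsilon/2$ for all $p\in\mathcal S$.

Let $\mathcal D=\operatorname{conv}\mathcal C+\mathcal S$. Adding the inputs for the two summands shows that each $x\in\mathcal D$ has an input $u$ with

$$(x,u)+\delta\mathbb B\subseteq\mathcal Z,\qquad Ax+Bu+\mathcal W+2\delta\mathbb B\subseteq\mathcal D.$$

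Put $\mathcal P=\operatorname{conv}(\mathcal D\cap\delta\mathbb Z^n)$. If $p+\delta\mathbb B\subseteq\mathcal D$, then all corners of a grid cell containing $p$ lie in $\mathcal D$, so $p\in\mathcal P$. Hence $\mathcal C\subseteq\mathcal P$, and each vertex of $\mathcal P$ has an input satisfying (7).

Interpolate these inputs affinely on a triangulation of $\mathcal P$. Both conditions in (7) are convex in the state–input pair, so they are preserved. Composing with the Euclidean projection onto $\mathcal P$ gives a Lipschitz map on $\mathbb R^n$. ∎

### B. Proof of Proposition 2

Since $A^2=0$, we can take $K=0$. Let

$$\mathcal C=\{|\bar x|\le1,\ \ \|q_i\|_1\le1\ \forall i,\ \ -(N+6)\mathbf 1\le s\le b+N\mathbf 1\}.$$

For $x\in\mathcal C$ we have $|a(x)|\le1$. The columns of $V$ and their negatives are the eight vertices of $[-1,1]^3$. Thus there are vectors $p_i$ with $Vp_i=y_i$ and $\|p_i\|_1\le1$. Choose

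$$u^f_j=f_jq_j,\qquad u^y=a(x)\,e,\qquad u_i^q=\tfrac{1+g}2\,p_i.$$

Then $\hat a=a(x)$ and $|u|\le1$, and (14) holds with $\eta$ replaced by zero. Consequently, $-6\cdot\mathbf 1\le G(\bar x,u)\le b$. Also, $|y^+|\le0.9+\nu\le1$ and $\|q_i^+\|_1\le0.9+4\nu=1$. Hence $x^+\in\mathcal C$ for every disturbance. Comparison with (16) gives the margin $\varepsilon=\eta$. ∎

### C. Proof of Proposition 3

Set

$$\omega=\frac{\tau^2}{2\ln(80/\eta)},\qquad \ell=\frac\omega{48},\qquad c_0=\frac{\omega^3}{20000}.$$

We take $R_0\ge1/c_0$. Adding an unused controller state if necessary, we may assume that $1\le m\le c_0R$.

*Step 1: Many sign patterns leave the same memory.* For $\zeta\in\mathbb R^{3R}$, obtain $e(\zeta)$ by clipping each entry of $\zeta/\ell$ to $[-1,1]$. Set $w^e_{t-1}=e(\zeta)$ in both runs. This changes only the $e$ block of $x_t$, and it does not change $\xi_t$. The pair of next memories

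$$\Phi(\zeta)=(\xi_{t+1},\xi'_{t+1})\in\mathbb R^{2m}$$

is therefore continuous in $\zeta$. Since $2m\le3R$, inequality (5) provides a fiber $\mathcal F$ of $\Phi$.

Let $\zeta$ be standard Gaussian. By (5) and Markov's inequality, with probability at least $\frac12$ there is $\tilde\zeta\in\mathcal F$ with $\|\tilde\zeta-\zeta\|_2\le2\sqrt m$. In that case, at most $4m/\ell^2\le\omega R/2$ entries of $\tilde\zeta-\zeta$ exceed $\ell$ in absolute value.

Also, $\mathbb P(|\zeta_j|<2\ell)\le2\ell$. By Markov's inequality, with probability at least $\frac34$ there are at most $24\ell R=\omega R/2$ indices with $|\zeta_j|<2\ell$. With probability at least $\frac14$, both events occur. Then $e(\tilde\zeta)$ agrees with the sign vector of $\zeta$ in all but $\omega R$ entries.

That sign vector is uniformly distributed. Hence there is a set $\Sigma\subseteq\{\pm1\}^{3R}$, containing at least a quarter of all sign vectors, with the following property. Each $\sigma\in\Sigma$ has a vector $e^\sigma\in[-1,1]^{3R}$ that agrees with $\sigma$ outside a set $I^\sigma$ of at most $\omega R$ indices, and all the choices $w^e_{t-1}=e^\sigma$ produce the same pair $(\xi_{t+1},\xi'_{t+1})$.

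*Step 2: Random disturbances.* Draw $\sigma$ uniformly from $\Sigma$, and use the following disturbances in both runs:

- At time $t-1$, set $w^e=e^\sigma$.
- At time $t$, set $w^e=0$, $w^f=0$, and $w^g=1$. Draw all entries of $w^y,w^q,w^s$ uniformly from their intervals, independently of each other and of $\sigma$.
- At time $t+1$, set $w^f=f^\sigma$ and $w^g=-1$, with all other blocks zero.

Then $x_{t+2}$ is ready. Fix one of the two runs, and write $a=a(x_t)$. Since $x_t$ is ready, (14) gives $|\hat a-a|\le4\eta$ at time $t$. It also gives, at that time,

$$|u^y_j-\sigma_ja|\le5\eta\quad(j\notin I^\sigma),\qquad |u^q|\le\eta. \tag{20}$$

Using $|u^y|\le2$ on $I^\sigma$, we obtain

$$\big|R^{-1}\sigma^\top u^y-3a\big|\le15\eta+3\omega. \tag{21}$$

At time $t+1$ we have $g=1$, so $|Vu_i^q-y_i|\le\eta$ and $\|u_i^q\|_1\le2$. For the input at that time, define

$$\hat\chi_i=\mathbf 1^\top u_i^q\in[-2,2],\qquad S_1=\frac{\sigma^\top w_t^y}R,\qquad S_2=\frac1R\sum_i\chi_i\hat\chi_i.$$

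By (15) and (17),

$$a(x_{t+2})=0.45\Big(\frac1R\sum_i\sigma_i^\top Vu_i^q-S_2\Big).$$

Replacing each $Vu_i^q$ by $y_i$ changes the average by at most $3\eta$. Substituting the update of $y$ and using (21) gives

$$|a(x_{t+2})-1.215\,a|\le\tfrac12\big(18\eta+3\omega+|S_1|+|S_2|\big). \tag{22}$$

The variable $S_1$ has mean zero and variance $\nu^2/R$, so

$$\mathbb P(|S_1|>\tau)\le\frac{\nu^2}{R\tau^2}. \tag{23}$$

*Step 3: A reference distribution.* At time $t+1$, the memory and the blocks $e,f,g$ are deterministic. Thus $\hat\chi$ is a fixed Borel function of the observation $O=(y,q,s)$ at that time. Clip this function to $[-2,2]^R$, which does not alter it on actual runs.

Let $\nu'=\nu+5\eta$. Define a probability law $\mathbb Q$ for $(\sigma,O)$ by taking $\sigma$ uniform on all of $\{\pm1\}^{3R}$. Given $\sigma$, the entries of $O$ are independent, with the following distributions:

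- $y_j$ is uniform on $0.9a\sigma_j+[-\nu',\nu']$ with probability $1-\eta$, and uniform on $[-2,2]$ with probability $\eta$;
- $q_j$ is uniform on $[-\nu',\nu']$;
- $s_j$ is uniform on $[-N-12,N+12]$.

Under the actual law $\mathbb P$, the input at time $t$ is determined by $\sigma$. Given $\sigma$, the entries of $O$ are therefore independent and uniform on intervals. By (20), $|u^y|\le2$, and $|G(\bar x,u)|\le12$, the factors in the likelihood ratio have the following bounds.

| Variable | Bound on its factor |
|---|---|
| $\sigma$ | $4$ |
| each $q_j$, and each $y_j$ with $j\notin I^\sigma$ | $(1+200\eta)/(1-\eta)\le e^{202\eta}$ |
| each $y_j$ with $j\in I^\sigma$ | $80/\eta$ |
| each $s_j$ | $1+12/N\le e^{12\eta}$ |

The last three rows contain at most $7R$, $\omega R$, and $50R$ variables. Hence

$$\frac{d\mathbb P}{d\mathbb Q}\le4\exp\Big(R\big[2014\,\eta+\omega\ln(80/\eta)\big]\Big)\le4e^{\tau^2R}. \tag{24}$$

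*Step 4: The parities cannot be predicted.* Under $\mathbb Q$, the pairs $(\sigma_j,y_j)$ are independent of each other and of $(q,s)$. Given $O$, the signs $\sigma_j$ are thus independent, with means

$$\bar\sigma_j=\frac{p_+(y_j)-p_-(y_j)}{p_+(y_j)+p_-(y_j)},$$

where $p_\pm$ is the density of $y_j$ given $\sigma_j=\pm1$. Therefore

$$\mathbb E_{\mathbb Q}|\bar\sigma_j|=\frac12\int|p_+-p_-|\le\frac{0.9|a|}{\nu'}\le80a_0.$$

The conditional mean $\bar\chi_i=\mathbb E_{\mathbb Q}[\chi_i\mid O]$ is the product of the three variables $\bar\sigma_j$ in cell $i$. The variables $|\bar\chi_i|\in[0,1]$ are independent, and each has mean at most $(80a_0)^3\le\tau$. Hoeffding's inequality gives

$$\mathbb Q\Big(\frac1R\sum_i|\bar\chi_i|>2\tau\Big)\le e^{-2\tau^2R}.$$

Given $O$, the numbers $\hat\chi_i$ are fixed, and the variables $\chi_i\hat\chi_i\in[-2,2]$ are independent. A second application gives

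$$\mathbb Q\Big(\Big|S_2-\frac1R\sum_i\bar\chi_i\hat\chi_i\Big|>4\tau\Big)\le2e^{-2\tau^2R}.$$

Outside these two events, $|S_2|\le8\tau$. By (24),

$$\mathbb P(|S_2|>8\tau)\le12e^{-\tau^2R}. \tag{25}$$

*Step 5: One realization works for both runs.* Bounds (23) and (25) hold for each run. Choose $R_0$ large enough that the sum of these four bounds is below one for all $R\ge R_0$. Then some realization of the common disturbances gives $|S_1|\le\tau$ and $|S_2|\le8\tau$ in both runs. Since $18\eta+3\omega\le\tau$, the right side of (22) is at most $5\tau=a_0/200$. This proves (18). ∎

## References

[1] U. Rosolia, X. Zhang, and F. Borrelli, "Robust learning model predictive control for linear systems performing iterative tasks," arXiv:1911.09234.

[2] U. Rosolia and F. Borrelli, "Learning model predictive control for iterative tasks. A data-driven control framework," *IEEE Trans. Autom. Control*, vol. 63, 2018.

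[3] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[4] D. P. Bertsekas, "Infinite-time reachability of state-space regions by using feedback control," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[5] P.-O. Gutman and M. Cwikel, "Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[6] P. J. Goulart, E. C. Kerrigan, and J. M. Maciejowski, "Optimization over state feedback policies for robust control with constraints," *Automatica*, vol. 42, 2006.

[7] A. Karapetyan, E. C. Balta, A. Iannelli, and J. Lygeros, "Closed-loop finite-time analysis of suboptimal online control," arXiv:2312.05607.

[8] D. Pfrommer, S. Padmanabhan, K. Ahn, J. Umenberger, T. Marcucci, Z. Mhammedi, and A. Jadbabaie, "Improved sample complexity of imitation learning for barrier model predictive control," arXiv:2410.00859.

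[9] F. Blanchini and F. A. Pellegrino, "Relatively optimal control and its linear implementation," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[10] F. Blanchini, S. Miani, and F. Mesquine, "A separation principle for linear switching systems and parametrization of all stabilizing controllers," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[11] S. Sadraddini and C. Belta, "Distributed robust set-invariance for interconnected linear systems," arXiv:1709.10036.

[12] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010.

[13] X. Zeng, N. Ozay, and M. Sznaier, "Benefits of linear dynamic state feedback in co-stabilization," arXiv:2609.23692.

[14] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geom. Funct. Anal.*, vol. 13, 2003.

[15] B. Klartag, "Convex geometry and waist inequalities," *Geom. Funct. Anal.*, vol. 27, 2017; arXiv:1608.04121.

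[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[17] M. Rungger and P. Tabuada, "Computing robust controlled invariant sets of linear systems," arXiv:1601.00416.

[18] M. Bacic, M. Cannon, Y. I. Lee, and B. Kouvaritakis, "General interpolation in MPC and its advantages," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[19] G. P. McCormick, "Computability of global solutions to factorable nonconvex programs: Part I," *Math. Program.*, vol. 10, 1976.

[20] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
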